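# Conditional Resets: The Exact Limit of One Non-Expanding Recurrent Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine recurrent layer whose transitions depend on the current token and have norm at most one trains in parallel, but it cannot track every automaton. Santoni (2026) showed that such a layer fails on conditional resets, such as retaining the first symbol, provided that it reaches finitely many states. We replace finiteness by a positive margin, which also admits unbounded states, and we prove the converse. With a general readout, one layer tracks a regular task with a margin **if and only if** the task contains no conditional reset. Layers with finitely many states track a strictly smaller class, which we also characterise exactly. Finally, we bound the information that a layer keeps about its first symbol, with an asymptotically sharp constant. With $n$ coordinates in $[-1,1]$, each read to accuracy $\eta$, the best layer retains that symbol for about $n^2/\eta^2$ steps, up to a factor $O(\log n)$.

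## 1 Introduction

A streaming model often has to record a value once and protect it from all later input. The same token must then write in one context and leave the memory alone in another. The contextual memory theorem of Santoni (2026, Theorems 1 and 11) shows that this is impossible for a token-indexed, non-expanding affine layer with finitely many reachable states. It motivates the Yggdrasil architecture, in which a routed layer selects its transition from the state of the layer below.

That theorem leaves three questions open. First, finiteness is restrictive, since a single decay of $0.9$ can already produce infinitely many states. Second, the theorem exhibits one obstruction without deciding whether there are others. Third, it gives no length at which the layer must fail.

We answer all three. Finiteness turns out to matter: it excludes tasks that one layer can track with a margin. Once finiteness is replaced by a margin, the conditional reset is the only obstruction.

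**Contributions.**

1. **Robust tracking.** One layer tracks a regular task robustly exactly when the task contains no conditional reset, which can be tested in polynomial time. Otherwise the gap between differently labelled states shrinks exponentially with length (Theorem 1).
2. **Finitely many states.** Finitely many states suffice exactly when the idempotents of the transition monoid satisfy $efe=ef$. Partial permutations and three-valued coordinates are then enough (Theorem 2).
3. **Memory and precision.** The total information kept about the first symbol is at most $(1+o(1))\,n/2$ times the signal-to-noise ratio, for all weights, and the constant is optimal (Theorem 3). This gives the longest trackable length up to a logarithmic factor (Corollary 4).

## 2 Background and related work

**State tracking.** One non-expanding layer can track a flip-flop or any finite group, and stacks reach every regular language (Sarrof et al., 2024; Grazzi et al., 2025; Santoni, 2026). Exact criteria are known for group tasks. They cover diagonal layers at finite precision (Shakerinava et al., 2026), channels with compact state sets (Shikder et al., 2026), and bounded continuous stacks with given block sizes (Rochau, 2026). Group tasks contain no conditional reset, so these criteria do not address the boundary studied here. Petty et al. (2026) order tasks by their Krohn–Rhodes factors. Our criterion cuts across that order, because first-symbol recall lies at its bottom and $S_5$ at its top.

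**Reversible and quantum automata.** Read backwards in time, an affine layer resembles a quantum automaton that may halt at any step. Forbidden patterns similar to the conditional reset appear in Ambainis et al. (2001). The languages of these automata form a proper subclass of those of the monoid variety $\mathbf{ER}$ (see Golovkins et al., 2011).

Our positive construction borrows two ideas from this area. One is the completion of partial injections to permutations that underlies $\mathbf{ER}=\mathbf R*\mathbf G$ (Stiffler, 1973). The other is the use of rapidly growing weights to imitate irreversible moves (Golovkins and Kravtsev, 2002; Ambainis et al., 2006). The sufficiency half of Theorem 2 uses a decomposition theorem of Golovkins and Pin (2006).

**Memory capacity.** For time-invariant linear networks, the dimension bounds the memory summed over all delays (Jaeger, 2002; Ganguli et al., 2008). Theorem 3 is a bound of this kind for token-dependent transitions, where the state is a nonlinear function of the input. Its proof adapts the entropy argument of Nayak (1999) and a chain-rule argument familiar from random walks on groups (Kaimanovich and Vershik, 1983).

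## 3 Token layers

**Layers.** A *token layer* of width $n$ over a finite alphabet $\Sigma$ computes
$$h_t=F_{x_t}(h_{t-1}),\qquad F_x(h)=A_xh+c_x,\qquad \|A_x\|_2\le1,\qquad h_0=0 .$$
We write $h(w)$ for the state after a word $w$. A *readout* is any function of $(h_t,x_t)$, as in the contextual memory theorem. A *Yggdrasil transition* with one block is a matrix $\operatorname{diag}(d)\,\Theta$ with $d\in[-1,1]^n$ and $\Theta\in\mathrm{SO}(n)$. Our impossibility results cover all token layers, and our constructions need only Yggdrasil transitions.

**Tasks.** A task assigns labels from a finite set to some nonempty words. It is *regular* if a finite automaton computes a label for every nonempty word. Its minimal automaton $(Q,q_0,\delta)$ identifies two words when every nonempty continuation gives them the same label. The *transition monoid* $M$ consists of the maps $\delta_w:Q\to Q$ under composition, so $\delta_{uw}=\delta_w\delta_u$.

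A task *contains a conditional reset* if there are words $\gamma,\alpha,\chi$ with the following property. Any two words
$$u\in\gamma\alpha\{\alpha,\chi\}^*,\qquad u'\in\gamma\chi\{\alpha,\chi\}^*$$
receive different labels after some common nonempty continuation. This is the hypothesis of Santoni (2026, Theorem 11), who verifies it for first-symbol recall, even pairs and modular arithmetic with precedence.

**Robustness.** An unrestricted readout can exploit unlimited precision. For tokens in $\{1,2\}$, the update $h_t=h_{t-1}/3+x_t$ stores the whole input in one number. We therefore measure the *gap*
$$\Delta_T=\min\big\{\|h(ux)-h(u'x)\|_2:\ x\in\Sigma,\ |ux|,|u'x|\le T,\ ux\text{ and }u'x\text{ have different labels}\big\},$$
with $\min\emptyset=\infty$. The layer tracks the task *robustly* if $\inf_T\Delta_T>0$. Equivalently, some readout tolerates a fixed positive error in reading $h_t$.

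Tracking with finitely many reachable states is robust. So is tracking with a positive logit margin, whenever the logits are linear or Lipschitz in $h_t$.

## 4 State tracking in one layer

We treat robust tracking, finite state sets and finite lengths in that order. All proofs are in Appendix A.

### 4.1 Conditional resets are the only obstruction

**Theorem 1 (Robust tracking).**

**(a)** *No token layer robustly tracks a task that contains a conditional reset, even with unbounded states. If the task is regular, every token layer has a constant $c>0$ such that $\Delta_T\le e^{-cT}$ for all large $T$.*

**(b)** *Every regular task without a conditional reset is tracked robustly by a token layer with bounded states and Yggdrasil transitions. The readout can be a finite decision tree of token tests and affine tests.*

*Given the minimal automaton, one can decide in polynomial time which case holds.*

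Part (a) contains the impossibility half of the contextual memory theorem. Its rate has the right order, since the digit code above has gap at least $3^{-T}$.

In part (b), the tree can be realised by one Yggdrasil routed layer whose transitions are all zero. Robust tracking of a regular task therefore needs recurrence above the token layer exactly when the task contains a conditional reset. The construction stores absorption probabilities of Markov chains that read the input backwards. These probabilities obey a forward affine recurrence, and suitable weights make it non-expanding.

### 4.2 Finitely many states

**Theorem 2 (Finite-state tracking).** *A regular task is tracked by a token layer with finitely many reachable states if and only if*
$$efe=ef\qquad\text{for all idempotents }e,f\in M .$$
*In that case the transitions can be partial permutation matrices and the states can lie in $\{-1,0,1\}^n$.*

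This class is strictly smaller than that of Theorem 1. Let the label say whether some $\mathtt a$ has been followed later by a $\mathtt b$. The minimal automaton has transitions $0\xrightarrow{\mathtt a}1\xrightarrow{\mathtt b}2$ and loops everywhere else. The idempotents $e=\delta_{\mathtt a}$ and $f=\delta_{\mathtt b}$ give $efe(0)=2$ and $ef(0)=1$, so finitely many states do not suffice. On the other hand, no word sends $0$ to $2$ while fixing $1$. By Lemma 5 below the task has no conditional reset, so one layer tracks it robustly.

### 4.3 A memory–precision trade-off

The constant in Theorem 1(a) depends on the weights. Weights chosen for a given length can do much better, so we now give bounds that hold for all weights.

Let the tokens be independent and identically distributed, and let $Z\sim\mathcal N(0,I_n)$ be independent of them. For $\sigma>0$, define the mutual information, in nats,
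$$\mathcal I_t=I(x_1;\,h_t+\sigma Z).$$

**Theorem 3 (Total memory).** *The sequence $\mathcal I_t$ is non-increasing. If $\|h(w)\|_2\le\rho$ for all $|w|\le T$, then*
$$\sum_{t=1}^T\mathcal I_t\ \le\ (\sqrt n+1)^2\,\frac{\rho^2}{2\sigma^2}.$$
*Conversely, for uniform binary tokens and $n\ge2$, the supremum of $\sum_{t\ge1}\mathcal I_t$ over layers whose states all have norm at most $\rho$ is at least $(n-1)\rho^2/(2\sigma^2)$.*

For a worst-case form, say that a layer tracks a task *to length $T$ at accuracy $\eta$* if two conditions hold up to that length. Its states lie in $[-1,1]^n$, and some readout stays correct when each coordinate is read with error at most $\eta$.

**Corollary 4 (Longest recall).** *For $n\ge2$ and $0<\eta\le1/3$, the greatest length $T^*$ to which a token layer of width $n$ tracks the first symbol of a binary input at accuracy $\eta$ satisfies*
$$\Big\lfloor\frac{n^2}{73\,\eta^2}\Big\rfloor\ \le\ T^*\ \le\ 1+\frac{12\,n^2\ln(20n)}{\eta^2}.$$
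*Up to a factor depending only on the task, the upper bound holds for every regular task with a conditional reset.*

At fixed width $n\ge2$, recall to length $T$ thus takes $\frac12\log_2T+O(1)$ bits of read precision. At fixed precision it takes width $\sqrt T$, up to a factor $O(\sqrt{\log T})$.

## 5 Conclusion

The conditional reset marks the exact boundary of robust regular tracking by one non-expanding token layer. Requiring finitely many states gives a strictly smaller class, described by one identity. Beyond the boundary, recall is limited to $O(n^2\log n/\eta^2)$ steps, and first-symbol recall attains this up to the logarithm.

**Limitations.** Theorems 1 and 2 allow nonlinear readouts and do not classify what a purely linear readout can track. Their constructions can be very wide. The recurrence is evaluated exactly, and errors enter only when the state is read. Transitions that depend on a window of tokens are not covered. We do not know whether the logarithm in Corollary 4 is necessary.

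## A Proofs

**Conventions.** Maps indexed by words apply their letters in order, so $F_{uw}=F_w\circ F_u$. We put $D_x=(I-A_x^\top A_x)^{1/2}$ and write $[\,\cdot\,]$ for an indicator.

*Orthonormal rows.* A square matrix whose nonzero rows are orthonormal is a Yggdrasil transition. Indeed, complete these rows to an orthogonal matrix and negate one row if the determinant is $-1$. A diagonal factor with entries in $\{0,\pm1\}$ then restores the original matrix.

*Backward walks.* Let $G$ be a finite group and $\varphi:\Sigma\to G$ a map. For $w=x_1\cdots x_t$ put $y_j=x_{t+1-j}$. The *walk* of $w$ from $g_0\in G$ has vertices $g_j=g_{j-1}\varphi(y_j)$ and *edges* $(g_{j-1},y_j)\in G\times\Sigma$. It starts at $g_0=1$ unless stated otherwise.

Appending a token $x$ multiplies the endpoint $g_t$ on the left by $\varphi(x)$. Hence the one-hot code of $g_t$ minus that of $1$ is the state of a token layer with permutation transitions. We call it the *endpoint layer*.

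### A.1 Conditional resets in the minimal automaton

A *fork* consists of states $q$ and $p\ne p'$ and words $\alpha,\chi$ such that $\delta_\alpha(q)=p$, $\delta_\chi(q)=p'$, and both words fix both $p$ and $p'$. Two elements $m,m'\in M$ lie in the same *component* if $mM=m'M$.

**Lemma 5.** *A regular task contains a conditional reset if and only if its minimal automaton has a fork. If it contains none, then for every component $C$ and token $x$ the map $m\mapsto m\delta_x$ is injective on $\{m\in C:m\delta_x\in C\}$.*

*Proof.* *Forks.* A fork and a word $\gamma$ reaching $q$ give a conditional reset, because $p$ and $p'$ are distinct states of a minimal automaton.

For the converse we use the idempotents from the proof of Santoni (2026, Theorem 11). Given $\gamma,\alpha,\chi$, choose $j,k\ge1$ such that $\delta_\chi^j$ and $e=(\delta_\chi^j\delta_\alpha)^k$ are idempotent, and put $f=e\delta_\chi^j$. Since $\delta_\chi^je=e$,
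$$ee=fe=e,\qquad ef=ff=f .$$
For $q=\delta_\gamma(q_0)$, both $e$ and $f$ therefore fix $e(q)$ and $f(q)$. These states are reached by $\gamma(\alpha\chi^j)^k$ and $\gamma\chi^j(\alpha\chi^j)^k$, so they differ. This is a fork.

*Injectivity.* Suppose that $m\ne m'$ and $r=m\delta_x=m'\delta_x$ all lie in $C$. Choose $s,s'\in M$ with $rs=m$ and $rs'=m'$, and words with $\delta_\alpha=\delta_xs$ and $\delta_\chi=\delta_xs'$. Right multiplication by $\delta_\alpha$ sends both $m$ and $m'$ to $m$, and right multiplication by $\delta_\chi$ sends both to $m'$. For every $y\in\{\alpha,\chi\}^*$ it follows that
$$m\delta_{\alpha y}=m\delta_y\delta_\alpha=m,\qquad m\delta_{\chi y}=m\delta_y\delta_\chi=m' .$$
Pick $q=\delta_\gamma(q_0)$ with $m(q)\ne m'(q)$. The map $m$ sends the state after any $\gamma\alpha y$ to $m(q)$, and the state after any $\gamma\chi y'$ to $m'(q)$. These two states are therefore distinct, and the task contains a conditional reset. ∎

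A triple $(q,p,p')$ with $p\ne p'$ belongs to a fork exactly when both $(p,p,p')$ and $(p',p,p')$ are reachable from it in the product automaton on $Q^3$. This proves the last sentence of Theorem 1.

### A.2 Reset limit without finiteness

*Proof of Theorem 1(a).* Move the origin to $h(\gamma)$. Let $H_0=F_{\alpha\chi}$ and $H_1=F_{\chi\alpha}$ in the new coordinates, with linear parts $B_0$ and $B_1$. With $K=\max_i\|H_i(0)\|$, every binary word $w$ satisfies $\|H_w(0)\|\le K|w|$. Constants below may depend on the layer and the task.

*Step 1 (an orthogonal splitting).* For $\|B\|_2\le1$ the matrix $I-B^\top B$ is positive semidefinite, so $\|Bv\|=\|v\|$ exactly when $B^\top Bv=v$. Hence
$$W=\{v:\|B_wv\|=\|v\|\text{ for all binary words }w\}$$
is a subspace. Each $B_i$ maps $W$ isometrically into itself, and therefore onto itself. From $B_i^\top B_iv=v$ on $W$ we get $B_i^\top W=W$, so $B_i$ also preserves $W^\perp$. Thus $H_i$ acts separately on the two components, and on $W$ it is a bijective isometry.

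*Step 2 (a contracting word).* Choose a binary word $z$ minimising the dimension of
$$V_z=\{v\in W^\perp:\|B_zv\|=\|v\|\}.$$
If $0\ne v\in V_z$, then $B_zv$ is a nonzero vector of $W^\perp$, so some $B_w$ shortens it. Then $V_{zw}$ is a subspace of $V_z$ that omits $v$, contradicting minimality. So $V_z=\{0\}$, and $B_z$ has norm $\lambda<1$ on $W^\perp$.

*Step 3 (a collision on $W$).* This step is an approximate form of the counting argument for common multiples in groups of subexponential growth. Let $\nu=n^2+n$. For $|w|=k$, the action of $H_w$ on $W$ is described in an orthonormal basis by at most $\nu$ numbers of absolute value at most $1+Kk$. Divide this range into $\lfloor2^{(k-1)/\nu}\rfloor$ equal intervals. There are $2^k$ words and at most $2^{k-1}$ cells, so two distinct words have all their numbers within $O(k2^{-k/\nu})$ of each other.

Write these words as $u0y$ and $u1y'$. Let $\xi\in W$ be the preimage of $0$ under the isometry that $H_u$ induces on $W$. Then $\|\xi\|\le Kk$. Evaluating the two nearby maps at $\xi$ shows that the $W$-components of $H_{0y}(0)$ and $H_{1y'}(0)$ differ by $O(k^22^{-k/\nu})$.

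*Step 4 (conclusion).* Appending $z^k$ preserves the distance on $W$ and contracts it on $W^\perp$, so
$$\|H_{0yz^k}(0)-H_{1y'z^k}(0)\|\le O(k^22^{-k/\nu})+2Kk\lambda^k .$$
These are the states after a word of $\gamma\alpha\{\alpha,\chi\}^*$ and a word of $\gamma\chi\{\alpha,\chi\}^*$, both of length $O(k)$. A common nonempty continuation gives them different labels and does not increase their distance. Hence $\inf_T\Delta_T=0$.

For a regular task the continuation can be chosen of bounded length, since there are finitely many pairs of automaton states. Taking $k$ proportional to $T$ gives the exponential bound. ∎

### A.3 Recovering the previous state

The label at step $t$ is a function of $x_t$ and the automaton state *before* that step. The next lemma makes the previous layer state available to the readout.

**Lemma 6.** *For every token layer with states $h_t$, there is a layer with Yggdrasil transitions and states $h'_t$, and there are affine maps $L_x$, such that $h_{t-1}=L_{x_t}(h'_t)$. The construction preserves boundedness. It also preserves the property of having partial permutation transitions and state entries in $\{-1,0,1\}$.*

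*Proof.* Use the update $(h,r)\mapsto(A_xh+c_x,\,D_xh)$. The identity $A_x^\top A_x+D_x^2=I$ shows that it is non-expanding and that
$$h_{t-1}=A_{x_t}^\top(h_t-c_{x_t})+D_{x_t}r_t .$$
If $A_x$ is a partial permutation, then $D_x$ projects onto the coordinates that $A_x$ discards. The new transition is then a partial permutation, and we are done.

In general, double the width once more and, following Halmos (1950), replace each transition $A$ by
$$\begin{pmatrix}A&(I-AA^\top)^{1/2}\\0&0\end{pmatrix}.$$
The added coordinates receive input zero and stay zero. The nonzero rows are orthonormal. ∎

### A.4 Locating an edge of the backward walk

Fix $G$, $\varphi$ and a list $\mathbf E=(E_0,\dots,E_k)$ of sets of edges. A *pointer* starts at stage $0$ and reads the edges of the walk of $w$ in order. When it is at stage $i\le k$ and reads an edge of $E_i$, it moves to stage $i+1$. The edge that moves it to stage $k+1$, if there is one, is the *exit* of $\mathbf E$ on $w$.

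**Lemma 7.** *For every list $\mathbf E$ and edge $a$, some token layer with bounded states has a coordinate that is within $1/4$ of $[\text{the exit of }\mathbf E\text{ on }w\text{ is }a]$ after every word $w$.*

*Proof.* We may assume $a\in E_k$. Let $\varepsilon=1/(8(k+1))$, and give stage $i\in\{0,\dots,k\}$ the weight $\pi_i=\varepsilon^{-i}$.

*Step 1 (a random walker).* For $i<k$, define a random move $S_i$. It sends stage $i$ to $i+1$ with certainty, sends stage $i+1$ to $i$ with probability $\varepsilon$, and otherwise does nothing. It preserves $\pi$, because $\varepsilon\pi_{i+1}=\pi_i$. The move $S_k$ sends stage $k$ to the absorbing stage $k+1$ and fixes the others.

On reading an edge $a'$, the walker applies the moves $S_i$ with $a'\in E_i$ in decreasing order of $i$, with fresh randomness. Let $K_{a'}$ be the resulting substochastic matrix on $\{0,\dots,k\}$. Then, coordinatewise,
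$$\pi K_{a'}\le\pi. \tag{1}$$
Because of the order, a walker at stage $i$ ends at $i+1$ if $a'\in E_i$, and at a stage at most $i$ otherwise. A walker started at stage $0$ is therefore never ahead of the pointer.

*Step 2 (the walker keeps up).* Condition on the walker being at stage $i$ when the pointer enters that stage. Its distribution on $\{0,\dots,k\}$ is then at most $\pi/\pi_i$. By (1), this bound persists however many edges follow. Just before the pointer leaves stage $i$, the walker is therefore behind it with probability at most
$$\sum_{j<i}\pi_j/\pi_i\le2\varepsilon .$$
Otherwise the two advance together. If the exit exists, the walker is thus absorbed at that very step with probability at least $1-2\varepsilon(k+1)=3/4$. If it does not exist, the walker is never absorbed. So the probability of absorption on an edge equal to $a$ is within $1/4$ of the required indicator.

*Step 3 (the layer).* Let $p_w(i,g)$ be this absorption probability when the walker starts at stage $i$ and the walk starts at $g$. It vanishes for the empty word. The walk of $wx$ reads $x$ first, so
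$$p_{wx}(i,g)=\sum_{j=0}^kK_{(g,x)}(i,j)\,p_w(j,g\varphi(x))+[\,i=k\text{ and }(g,x)=a\,].$$
This is an affine update chosen by $x$ alone. For any real vector $p$, Cauchy–Schwarz, (1) and the bijectivity of $g\mapsto g\varphi(x)$ give
$$\sum_{i,g}\pi_i\Big(\sum_jK_{(g,x)}(i,j)\,p(j,g\varphi(x))\Big)^2\le\sum_{j,g}(\pi K_{(g,x)})_j\,p(j,g\varphi(x))^2\le\sum_{j,g}\pi_j\,p(j,g)^2 .$$
The coordinates $\sqrt{\pi_i}\,p_w(i,g)$ therefore form a token layer. They are bounded, and the coordinate $(i,g)=(0,1)$ is the required one. ∎

### A.5 Tasks without conditional resets

*Proof of Theorem 1(b).* *Step 1 (a group).* By Lemma 5, on each component $C$ the partial map $m\mapsto m\delta_x$ into $C$ extends to a permutation of $C$. Together these extensions form a permutation $\varphi(x)$ of $M$. Let $G$ be the group generated by the $\varphi(x)$. We write its action on the right, as $m\cdot g$. It preserves every component. For $\kappa\in M$ define
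$$E_\kappa=\{(g,x):(\kappa\cdot g)\,\delta_x\text{ lies outside the component of }\kappa\}.$$

*Step 2 (exits determine the automaton state).* Along the walk of $w$, put
$$m_j=\delta_{y_1}\cdots\delta_{y_j},\qquad \kappa_j=m_j\cdot g_j^{-1}.$$
Then $\kappa_0=\mathrm{id}$ and $\delta_w=m_t=\kappa_t\cdot g_t$. Let $(g,x)$ be the $j$-th edge. If it lies outside $E_{\kappa_{j-1}}$, then $m_j=m_{j-1}\cdot\varphi(x)$, so $\kappa_j=\kappa_{j-1}$. Otherwise
$$\kappa_j=\big((\kappa_{j-1}\cdot g)\,\delta_x\big)\cdot(g\varphi(x))^{-1},$$
which depends only on $\kappa_{j-1}$ and the edge. In this second case $m_jM\subsetneq m_{j-1}M$, so it occurs fewer than $|M|$ times.

Suppose the first successive values $\kappa^{(0)}=\mathrm{id},\dots,\kappa^{(k)}$ of this sequence are known. The exit of $(E_{\kappa^{(0)}},\dots,E_{\kappa^{(k)}})$ tells us whether there is a further value, and which one. By induction, $\delta_w$ is determined by $g_t$ and the exits of the finitely many lists of at most $|M|$ sets $E_\kappa$.

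*Step 3 (the layer).* Take the direct sum of the endpoint layer and the layers of Lemma 7 for all these lists and all edges. It has bounded states. Finitely many affine forms of $h(w)$ each lie within $1/4$ of a bit, and these bits determine $\delta_w$.

Now apply Lemma 6. For each value of $x_t$, the forms of $h_{t-1}$ become affine forms of $h'_t$. Two inputs with the same last token and different labels differ in some bit, so one of these finitely many forms differs by at least $1/2$. The gap is therefore bounded below. A tree that reads the token and compares each form with $1/2$ finds the label. ∎

*Realisation by a routed layer.* As in Santoni (2026, Lemma 8), add a coordinate with zero transition row and input $1$. This makes the affine tests homogeneous, so RMS normalisation preserves their signs. Their scores stay away from zero because the states are bounded. Each leaf expert has transition zero, writes $1$ into one coordinate, and reads that coordinate out as the one-hot code of its label.

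### A.6 Finitely many states

*Proof of Theorem 2, necessity.* Let $\mathcal R$ be the finite set of reachable states. It contains $0$, so its span $U$ is also its affine hull. Every $F_w$ preserves $U$ and is determined there by its values on $\mathcal R$. Hence there are finitely many restrictions $F_w|_U$.

Let words $u,v$ induce idempotents $e,f\in M$. After replacing the words by suitable powers, the maps
$$F_u|_U(h)=Ph+c,\qquad F_v|_U(h)=P'h+c'$$
are idempotent too. Thus $Pc=0$. Also $P$ and $P'$ are idempotents of norm at most one, so they are orthogonal projections.

The positive semidefinite operator $PP'P$ has finitely many distinct powers, so it is a projection. For $X=(I-P)P'P$ this gives
$$X^\top X=PP'P-(PP'P)^2=0 .$$
Hence $P'P=PP'P$ is symmetric, and $P$ commutes with $P'$. On $U$ we obtain
$$F_{uvu}(h)=PP'Ph+PP'c+Pc'+c=PP'h+Pc'+c=F_{vu}(h).$$
For every $\gamma$, the words $\gamma uvu$ and $\gamma vu$ therefore reach the same layer state. They receive the same label after every nonempty continuation, so $\delta_{uvu}=\delta_{vu}$. This is $efe=ef$. ∎

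For sufficiency we use the equality $\mathbf{ER}_1=\mathbf R_1*\mathbf G$ of Golovkins and Pin (2006), restated in Golovkins et al. (2011, Section 3.1). It has the following form.

**Fact 8.** *A finite monoid whose idempotents satisfy $efe=ef$ is a quotient of a submonoid of a semidirect product $B\rtimes G$. Here $G$ is a finite group acting by automorphisms on a finite monoid $B$, and $rsr=rs$ for all $r,s\in B$.*

*Proof of Theorem 2, sufficiency.* Lift each $\delta_x$ to a pair $(s_x,\varphi(x))$ in the submonoid of Fact 8. The product of the lifts of $\delta_{y_1},\dots,\delta_{y_t}$ is
$$\Big(\prod_{j=1}^tg_{j-1}(s_{y_j}),\ g_t\Big).$$
Each factor depends only on an edge of the walk, and the identity $rsr=rs$ deletes repeated factors. So $\delta_w$ is determined by $g_t$, the set of edges that occur, and the order of their first occurrences.

For edges $a,a'$, possibly equal, let $r_w(g)=1$ if the walk from $g$ meets $\{a,a'\}$ and the first such edge is $a$. Let $r_w(g)=0$ otherwise. This vector vanishes for the empty word, and
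$$r_{wx}(g)=\begin{cases}1&\text{if }(g,x)=a,\\0&\text{if }(g,x)=a'\ne a,\\r_w(g\varphi(x))&\text{otherwise.}\end{cases}$$
It is thus a token layer with partial permutation transitions. The bits $r_w(1)$, over all pairs, give the edges that occur and their order. Take the direct sum of these layers and the endpoint layer, and apply Lemma 6. ∎

### A.7 Total memory

*Noise transport.* If $Y\sim\mathcal N(h,\sigma^2I)$ and $Z'$ is an independent standard Gaussian vector, then
$$F_x(Y)+\sigma(I-A_xA_x^\top)^{1/2}Z'\ \sim\ \mathcal N(F_x(h),\sigma^2I). \tag{2}$$
The next token is independent of the past, so data processing gives $\mathcal I_{t+1}\le\mathcal I_t$.

*Proof of Theorem 3, upper bound.* We may assume $\rho>0$. Fix $\theta,\tau>0$ with $\theta^2+\tau^2\rho^2=\sigma^2$. We compare all $T$ suffixes of one random input, using a noisy copy of each suffix's transition matrix to subtract the effect of the prefix.

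*Step 1 (noisy suffix products).* Let $\Phi_s=A_{x_T}\cdots A_{x_s}$ and $\Phi_{T+1}=I$. Let $\Xi_1,\dots,\Xi_{T+1}$ be $n\times n$ matrices with independent standard Gaussian entries, independent of the tokens. Define
$$N_{T+1}=I+\tau\Xi_{T+1},\qquad N_s=N_{s+1}A_{x_s}+\tau\Xi_sD_{x_s}.$$
Since $A_x^\top A_x+D_x^2=I$, downward induction shows that, given all tokens, $N_s-\Phi_s$ has independent $\mathcal N(0,\tau^2)$ entries.

By the same identity, each channel $N\mapsto NA_x+\tau\Xi D_x$ preserves the law $\mu$ of $\tau\Xi$. Put $d_s=\mathrm{KL}(N_s\|\mu)$, so that $d_{T+1}=n/(2\tau^2)$. The token $x_s$ is independent of $N_{s+1}$, and data processing gives
$$I(x_s;N_s)+d_s=\mathbb E_{x}\,\mathrm{KL}\big((N_s\mid x_s=x)\,\|\,\mu\big)\le d_{s+1}.$$
Summing over $s$ yields
$$\sum_{s=1}^TI(x_s;N_s)\le\frac n{2\tau^2}. \tag{3}$$

*Step 2 (the final state).* Let $Y=h_T+\theta Z$ with fresh noise $Z$, and let
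$$\mathcal P_s=(x_1,\dots,x_{s-1},N_1,\dots,N_s).$$
Passing from $\mathcal P_s$ to $\mathcal P_{s+1}$ reveals $x_s$ and $N_{s+1}$. The chain rule therefore gives
$$\sum_{s=1}^TI(x_s;Y\mid\mathcal P_s)\le I(\mathcal P_{T+1};Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(h_T,\theta^2I)\,\|\,\mathcal N(0,\theta^2I)\big)\le\frac{\rho^2}{2\theta^2}. \tag{4}$$
Moreover, $\mathcal P_s$ is a function of $N_s$ and $(x_j,\Xi_j)_{j<s}$, and the latter family is independent of $(x_s,N_s)$. Hence $I(x_s;\mathcal P_s)=I(x_s;N_s)$.

*Step 3 (restarting at step $s$).* We have $h_T=\Phi_sh_{s-1}+h(x_s\cdots x_T)$, and $\mathcal P_s$ determines $h_{s-1}$. From $(\mathcal P_s,Y)$ we can therefore compute
$$Y-N_sh_{s-1}=h(x_s\cdots x_T)+\theta Z-(N_s-\Phi_s)h_{s-1}.$$
Given the tokens, the noise on the right is centred Gaussian with covariance $(\theta^2+\tau^2\|h_{s-1}\|^2)I$. Add fresh Gaussian noise of covariance $\tau^2(\rho^2-\|h_{s-1}\|^2)I$. Given the tokens, the result has law $\mathcal N(h(x_s\cdots x_T),\sigma^2I)$, so its mutual information with $x_s$ is $\mathcal I_{T-s+1}$. Thus
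$$\mathcal I_{T-s+1}\le I(x_s;\mathcal P_s,Y)=I(x_s;N_s)+I(x_s;Y\mid\mathcal P_s).$$

*Step 4 (conclusion).* By (3) and (4),
$$\sum_{t\le T}\mathcal I_t\le\frac n{2\tau^2}+\frac{\rho^2}{2\theta^2}.$$
Choose $\theta^2=\sigma^2/(\sqrt n+1)$ and $\tau^2\rho^2=\sigma^2\sqrt n/(\sqrt n+1)$. The right side becomes $(\sqrt n+1)^2\rho^2/(2\sigma^2)$. ∎

### A.8 Matching constructions and precision

*A source and a ring.* Let the tokens be $\pm1$. Write $n=k+m$ with $k,m\ge1$, and fix $v>0$ and $\beta\in[0,1)$. The source $s_t\in\mathbb R^k$ has transition zero and input $v$ in each coordinate. The ring $r_t\in\mathbb R^m$ follows
$$r_t(i+1)=r_{t-1}(i)\quad(i<m),\qquad r_t(1)=\beta\,r_{t-1}(m)+x_t\sqrt{\frac{1-\beta^2}{k}}\ \sum_{i=1}^k\big(v-s_{t-1}(i)\big).$$
The nonzero rows of each transition are orthonormal. The sum equals $kv$ at $t=1$ and vanishes afterwards. After step $t$ the ring is therefore zero except at one position, which depends only on $t$. That position holds $x_1a_t$, where $a_t\ge0$ and
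$$a_t^2=kv^2(1-\beta^2)\,\beta^{2\lfloor(t-1)/m\rfloor}. \tag{5}$$

*Proof of Theorem 3, lower bound.* Take $k=1$, $m=n-1$ and $v^2=\rho^2/(2-\beta^2)$. Then $\|h_t\|^2=v^2+a_t^2\le\rho^2$ and $\sum_ta_t^2=(n-1)v^2$.

Put $\zeta_t=a_t^2/\sigma^2$, and let $Y=\sqrt{\zeta_t}\,x_1+Z$ with $Z$ a standard normal scalar. The ratio of the conditional density of $Y$ to its marginal density is $e^{\sqrt{\zeta_t}x_1Y}/\cosh(\sqrt{\zeta_t}Y)$. Using $\ln\cosh y\le y^2/2$, we get
$$\mathcal I_t=I(x_1;Y)=\zeta_t-\mathbb E\ln\cosh(\sqrt{\zeta_t}\,Y)\ge\tfrac12\zeta_t(1-\zeta_t).$$
As $\beta\to1$, we have $\sup_t\zeta_t\to0$ and $\sum_t\zeta_t\to(n-1)\rho^2/\sigma^2$. This proves the claim. ∎

*Proof of Corollary 4, lower bound.* Take $k=\lceil n/2\rceil$, $m=\lfloor n/2\rfloor$, $v=1$ and $k(1-\beta^2)=9\eta^2$. Then $a_t\le3\eta\le1$, so the states lie in $[-1,1]^n$. By (5) and Bernoulli's inequality,
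$$a_t^2>9\eta^2\Big(1-\frac{9\eta^2t}{km}\Big)\ge4\eta^2\qquad\text{for }t\le\frac{5km}{81\eta^2}.$$
For these $t$, under any errors of size at most $\eta$, the ring entry of largest absolute value has sign $x_1$. Finally, $km\ge2n^2/9$ and $10/729>1/73$. ∎

*Proof of Corollary 4, upper bound.* Suppose a layer tracks the first symbol to length $T\ge2$. Use uniform tokens and set $\sigma^2=\eta^2/(2\ln(20n))$. A union bound gives $\Pr(\|\sigma Z\|_\infty>\eta)\le1/10$.

From $h_{T-1}+\sigma Z$, apply (2) with a fixed token and then the readout. This recovers $x_1$ with probability at least $9/10$. By Fano's inequality,
$$\mathcal I_{T-1}\ge\ln2+0.1\ln0.1+0.9\ln0.9>\tfrac13 .$$
Monotonicity and Theorem 3 with $\rho^2=n$ give
$$\frac{T-1}3\le\frac{(\sqrt n+1)^2\,n}{2\sigma^2}\le\frac{4n^2\ln(20n)}{\eta^2}.$$

For a regular task with a conditional reset, take a fork from Lemma 5. Let $\gamma$ reach $q$, and let the nonempty word $w$ distinguish $p$ from $p'$. Treat $\alpha$ and $\chi$ as the two tokens, and move the origin to $h(\gamma)$, so that $\rho=2\sqrt n$. The first block decides whether the automaton is in $p$ or $p'$ after all later blocks. The same argument, with $w$ in place of the fixed token, shows that
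$$|\gamma|+t\max(|\alpha|,|\chi|)+|w|\le T\quad\Longrightarrow\quad t\le\frac{48\,n^2\ln(20n)}{\eta^2}.$$
This is the stated bound up to a factor depending only on the task. ∎
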